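# Generative Bayesian Inference at the Optimal Simulation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative posterior sampler is trained on prior simulations but used at one observed dataset. Wang and Ročková bounded the resulting total variation error for their Bayesian GAN (B-GAN). Their bound multiplies two global approximation errors and a square-root estimation error by an exponential prior concentration factor. We construct adversarial samplers from the same generator and critic classes that have a much smaller bound. The estimation error is squared. The networks need to be accurate only on a region containing the typical observed data, and this region need not be known. Their uniform error on the region is no longer multiplied by the exponential factor. We prove a matching minimax lower bound, including the logarithm, and show that B-GAN does not attain it. Under the original prior concentration condition we also find the sharp threshold for the number of simulations and the exact limiting minimax risk around it. Sequential simulation cannot lower this threshold.

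**Keywords:** Generative Adversarial Networks, Likelihood-free Bayesian Inference, Minimax Risk, Oracle Inequalities, Prior Concentration

## 1. B-GAN and Beyond

A Bayesian who works with a simulator has to decide how many simulations to run and how large a network to fit to them. Both decisions should depend on the accuracy of the posterior at the data actually observed.

Let $\theta\in\Theta\subset\mathbb R^d$ have prior $\Pi$, and let $X\sim P_\theta^{(n)}$ be a dataset in $\mathcal X$ whose $n$ entries may be dependent. Write $m$ for the prior predictive law and $\nu(x)$ for the posterior given $X=x$. A sampler $\hat\mu(x)$ is learned from a reference table $\{(\theta_j,X_j)\}_{j=1}^T$ of independent draws from the joint model. It is then evaluated at independent data $X_0\sim P_0$, usually with $P_0=P_{\theta_0}^{(n)}$. We study the risk

$$
R(\hat\mu)=P_0\,\mathbb E\,d_{TV}^2\big(\nu(X_0),\hat\mu(X_0)\big),
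$$

where $\mathbb E$ averages over training and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

Wang and Ročková (2026) bounded this risk for a conditional GAN. Let $B_n$ be the set of $\theta$ for which $\log(p_{\theta_0}^{(n)}/p_\theta^{(n)})$ has mean and variance at most $n\epsilon^2$ under $P_{\theta_0}^{(n)}$. They assume

$$
\Pi(B_n)\ge e^{-C_2n\epsilon^2}.\tag{1}
$$

Their Theorem 1 states that, for every $C>0$ and with $\kappa=e^{(1+C_2+C)n\epsilon^2}$,

$$
R\le\frac1{C^2n\epsilon^2}+\frac\kappa4\left[2\mathcal A_1+\frac{B\mathcal A_2}{\sqrt2}+4\tilde CB\sqrt{\frac{V\log T}{T}}\right].\tag{2}
$$

Here $B$ bounds the critics, $V$ bounds the pseudo-dimensions of the networks, and $\mathcal A_1,\mathcal A_2$ are the approximation errors of the critic and the generator. For fixed $B$, this bound asks for $T\gg\kappa^2V$ simulations. It also asks for approximation errors below $1/\kappa$, measured over the whole prior predictive distribution.

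We weaken both requirements. Our main result (Theorem 1) gives a single sampler that satisfies

$$
R\lesssim\frac1{1+C^2n\epsilon^2}+P_0(S^c)+(\text{uniform network error on }S)^2+\kappa\,\frac{V\log(eT/V)}{T}
$$

for every region $S$ in a class of VC dimension at most $V$. The factor $\kappa$ now multiplies only the last term, which cannot be improved (Theorem 4). When $\log(T/V)=(1+C_2)n\epsilon^2+\zeta\sqrt{n\epsilon^2}$, with $n\epsilon^2$ and $V$ diverging, the minimax risk under (1) tends to exactly $1/(1+\zeta_+^2)$ (Theorem 5). These gains require a new training objective, since B-GAN itself fails to deliver them (Example 1).

Most theory for generative samplers measures error under the training distribution. This includes the GAN oracle inequalities of Liang (2021) and Puchkin et al. (2024), the conditional GAN analyses of Zhou et al. (2023) and Liu et al. (2021), and the kernel discrepancy bounds of Li and Tang (2026). At the observed data, Frazier et al. (2024) assume a rate for the network and derive its inferential consequences. Altekrüger et al. (2023) obtain pointwise Wasserstein bounds under Lipschitz conditions.

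The closest result outside Bayesian computation is due to Amortila, Cao and Krishnamurthy (2024). For scalar regression over a finite class, they prevent covariate shift from amplifying a global sup-norm approximation error. Their idea is to compare two predictors only where they disagree. Our first algorithm combines this idea with the set-based tests of Yatracos (1985), in the antisymmetric form familiar from rho-estimation (Baraud, Birgé and Sart, 2017).

Our second algorithm trains one generator per region and then aggregates them, as in multi-group learning (Tosh and Hsu, 2022; Okoroafor, 2026; see Sun et al., 2026, for fast rates). Those methods rely on a loss that can be evaluated on each observation, which total variation does not provide. We instead place multiplicative weights on total variation constraints, as Kale, Shaeiri and Talwar (2026) and Zou (2026) do for a single unconditional distribution. The step we add is to make each bet proportional to the violation of its constraint at the current dataset. This gives a fast rate for all regions and tolerances at once.

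Section 2 describes the samplers. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Adversarial Bayes with Rival Generators

### 2.1 Vanilla B-GAN

A generator $g\in\mathcal G$ maps noise $Z\sim\pi_Z$ and a dataset $x$ to a parameter. Let $\mu_g(x)$ be the law of $g(Z,x)$, and put $\ell_g(x)=d_{TV}(\nu(x),\mu_g(x))$. A critic $f\in\mathcal F$ is a real function on $\mathcal X\times\Theta$. The class $\mathcal H$ consists of the maps $(z,x)\mapsto f(x,g(z,x))$.

All spaces are standard Borel. For measurability we take all classes to be countable, for example by using rational network weights. No bound depends on their cardinality.

With $Z_1,\dots,Z_T$ drawn independently from $\pi_Z$, B-GAN minimizes over $g$ the criterion

$$
\sup_{f\in\mathcal F}\Big|\sum_{j=1}^Tf(X_j,g(Z_j,X_j))-\sum_{j=1}^Tf(X_j,\theta_j)\Big|.\tag{3}
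$$

In this criterion, noise or a small bias on common datasets can hide a large error on rare ones.

**Example 1 (Toy Example).** Let $\theta\in\{\pm1,\pm2\}$ have a symmetric prior with $\Pi(|\theta|=2)=\alpha<1/2$. Let $X=|\theta|$ and $\theta_0=2$, so that $P_0\le m/\alpha$. The posterior is uniform on $\{-x,x\}$. Take all rational-valued critics bounded by one, $Z$ uniform on $[-1,1]$, and two generators

$$
g_1(z,x)=x\operatorname{sgn}z,\qquad g_2(z,1)=-\operatorname{sgn}z,\qquad g_2(z,2)=2\operatorname{sgn}(z+\tfrac12).
$$

(a) The generator $g_1$ is exact. Yet if $T\to\infty$ and $T\alpha^2\to0$, B-GAN has $\liminf R\ge1/32$.

(b) Change $g_1(z,1)$ to $\operatorname{sgn}(z+2\alpha)$, so that $\ell_{g_1}\le\alpha$ everywhere. For every fixed $\alpha$, B-GAN has $R\to1/16$ as $T\to\infty$.

Both claims are proved in Appendix C.

### 2.2 Rival Generators

We let the adversary choose a rival generator as well as a critic. The two generators then compete to predict whether the critic is positive at the simulated parameter. Define

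$$
u_{f,g}(x)=\pi_Z\{z:f(x,g(z,x))>0\},\qquad
\hat u_{f,g}(x)=\frac1T\sum_{i=1}^T\mathbf 1\{f(x,g(Z_i,x))>0\}.
$$

Let $\mathrm{st}_t(y)=\operatorname{sgn}(y)(|y|-t)_+$ denote soft thresholding. For a region $S\subset\mathcal X$ and a tolerance $\tau\ge0$, the payoff of the rival $g'$ against $g$ is

$$
\psi_{g,g',f}(x,\theta)=\mathbf 1_S(x)\,\mathrm{st}_{2\tau}\big(\hat u_{f,g'}(x)-\hat u_{f,g}(x)\big)
\left[\mathbf 1\{f(x,\theta)>0\}-\frac{\hat u_{f,g}(x)+\hat u_{f,g'}(x)}2\right].
$$

Datasets on which the two predictions nearly agree contribute nothing.

> **Algorithm 1 (Rival GAN).**
>
> *Input.* The table, the noise $Z_1,\dots,Z_T$, a region $S$ and a tolerance $\tau$. The defaults are $S=\mathcal X$ and $\tau=0$.
>
> *Training.* Find $\hat g\in\mathcal G$ that minimizes, up to an additive error $1/T$,
> $$L(g)=\sup_{g'\in\mathcal G,\,f\in\mathcal F}\frac1T\sum_{j=1}^T\psi_{g,g',f}(X_j,\theta_j).$$
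>
> *Posterior simulation.* Return $\hat g(Z,X_0)$ for fresh noise $Z$.

With the defaults, this algorithm has the same inputs as B-GAN. It evaluates no densities.

### 2.3 Local Refinement

The best region and tolerance depend on the unknown $P_0$. We now adapt to both, given a class $\mathcal S$ of regions such as balls in a space of summary statistics.

A *claim* is a triple $(\mu_k,S_k,t_k)$. It asserts that the sampler $\mu_k$ is within $t_k$ of the posterior on $S_k$. Claims may overlap and may be false.

Given $N$ claims, let $\bar\mu(x)=N^{-1}\sum_k\mu_k(x)$. Let $p_k(x,\cdot)\in[0,N]$ be a jointly measurable density of $\mu_k(x)$ with respect to $\bar\mu(x)$. The *cell* $c(x,\theta)=(\lfloor Tp_k(x,\theta)\rfloor)_{k\le N}$ takes values in a finite set $\mathcal C$. Let $\mu_k^\circ(x)$ be its law under $\mu_k(x)$.

**Definition 1 (Equilibrium).** Fix weights $\lambda\in(0,\infty)^N$ and a dataset $x$. For a probability vector $q$ on $\mathcal C$, put

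$$
w_k=\mathbf 1_{S_k}(x)\big(d_{TV}(q,\mu_k^\circ(x))-t_k\big)_+.
$$

An equilibrium consists of such a $q$ and critics $h_k\in[0,1]^{\mathcal C}$ satisfying

$$
\langle h_k,\mu_k^\circ(x)-q\rangle=d_{TV}(q,\mu_k^\circ(x))\quad\text{for all }k,\tag{4}
$$

$$
\sum_k\lambda_kw_k\{h_k(c)-\langle h_k,q\rangle\}\le0\quad\text{for all }c\in\mathcal C.\tag{5}
$$

Thus claim $k$ bets the amount $w_k$ against $q$, and the claims cannot gain in total. Section A.3 shows that equilibria exist and can be chosen measurably. We write $q(\lambda,x)$ for the chosen vector.

> **Algorithm 2 (Local Refinement).** Split the table into three blocks of size $T'=\lfloor T/3\rfloor$, and let $D=\{0,1/T,\dots,1\}$.
>
> *Regions.* Form $\mathcal S'$ by keeping one member of $\mathcal S$ for each distinct intersection with the datasets in the first block.
>
> *Pilot runs.* For each $S'\in\mathcal S'$ and $\tau'\in D$, run Algorithm 1 on the second block. For each output $\hat g$ and each $t\in D$, record the claim $(\mu_{\hat g},S',t)$.
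>
> *Refinement.* Set $\lambda_{1,k}=1$. For the $j$th pair of the third block, take the equilibrium at $(\lambda_j,X_j)$ and update
> $$\lambda_{j+1,k}=\lambda_{j,k}\Big[1+\tfrac12w_k\big\{h_k(c(X_j,\theta_j))-\langle h_k,q\rangle\big\}\Big].$$
>
> *Posterior simulation.* Draw $j$ uniformly from $\{1,\dots,T'\}$ and a cell from $q(\lambda_j,X_0)$. Draw $\theta$ from $\bar\mu(X_0)$ conditioned on that cell, or unconditioned if the cell has probability zero.

The update is the product rule of Cesa-Bianchi, Mansour and Stoltz (2007). Choosing a forecast against which the bets cannot gain is the principle of defensive forecasting (Vovk, Takemura and Shafer, 2005).

## 3. Theory

Throughout, $K$ is a universal constant whose value may change. Our bound involves four quantities. The first measures the ability of the critics to separate two generators:

$$
\gamma_g(S)=\sup_{g'\in\mathcal G}\,\inf_{f\in\mathcal F}\,\sup_{x\in S}\Big(\ell_g(x)-\ell_{g'}(x)-|u_{f,g}(x)-u_{f,g'}(x)|\Big)_+,
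\qquad\gamma(S)=\sup_{g\in\mathcal G}\gamma_g(S).
$$

It vanishes if, for each pair of generators, some critic is positive exactly where the first density exceeds the second. This condition does not involve the posterior.

The second is the error of the generators on $S$ in excess of a tolerance:

$$
\mathcal A(S,\tau)=\inf_{g\in\mathcal G}\int_S(\ell_g-\tau)_+^2\,dm.
$$

It vanishes if some generator is within $\tau$ of the posterior on $S$.

The third is the mass of $P_0$ that the prior predictive fails to cover at level $\kappa$:

$$
\mathcal E_\kappa=\sup_A\,[P_0(A)-\kappa\,m(A)].
$$

The fourth is the estimation error $\rho_T=V\log(eT/V)/T$. Here the integer $V\ge1$ bounds $\mathrm{Pdim}(\mathcal F)$ and $\mathrm{Pdim}(\mathcal H)$. For Algorithm 2 it also bounds the VC dimension of $\mathcal S$.

**Theorem 1.** *Let $T\ge V\vee3$ and let $\hat\mu$ be the sampler of Algorithm 2. For every law $P_0$, every $S\in\mathcal S$, every $\tau\ge0$ and every $\kappa\ge1$,*

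$$
\sqrt{R(\hat\mu)}\le6\tau+2\gamma(S)+\Big[P_0(S^c)+\mathcal E_\kappa+K\kappa\{\mathcal A(S,\tau)+\rho_T\}\Big]^{1/2}.\tag{6}
$$

*Algorithm 1, run with a given region $S$ and tolerance $\tau$, satisfies (6) with $6\tau+2\gamma(S)$ replaced by $3\tau+(\mathbb E\,\gamma_{\hat g}(S)^2)^{1/2}$.*

*Proof.* Sections A.1–A.4.

The theorem does not require bounded critics, bounded likelihood ratios or a correctly specified simulator.

To compare it with (2), write $\pi$ and $\pi_g$ for the densities of $\nu$ and $\mu_g$. The approximation errors in (2) are

$$
\mathcal A_1=\mathbb E\inf_{f\in\mathcal F}\Big\|\log\frac{\pi}{\pi_{\hat g}}-f\Big\|_\infty,\qquad
\mathcal A_2^2=\inf_{g\in\mathcal G}\int\Big\|\log\frac{\pi_g(\cdot\mid x)}{\pi(\cdot\mid x)}\Big\|_\infty m(dx).
$$

Here $\hat g$ is the trained generator. We take the first norm over both $x$ and $\theta$, as Wang and Ročková do when they bound it for neural networks.

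**Corollary 2.** *Let $P_0=P_{\theta_0}^{(n)}$. For every $t>0$,*

$$
\mathcal E_\kappa\le\frac{n\epsilon^2}{n\epsilon^2+t^2}\qquad\text{whenever}\quad\kappa\ge\frac{e^{n\epsilon^2+t}}{\Pi(B_n)}.\tag{7}
$$

*In particular, under (1), Algorithm 1 with its defaults satisfies, for every $C>0$,*

$$
\sqrt R\le\sqrt{\mathcal A_1}+\left[\frac1{1+C^2n\epsilon^2}+Ke^{(1+C_2+C)n\epsilon^2}\left(\mathcal A_2^2+\frac{V\log(eT/V)}T\right)\right]^{1/2}.
$$

*Proof.* Section A.5.

So even without localization, the critic error leaves the exponential factor, and the two terms that remain inside it are squared.

**Remark 1.** Call a sequence of problems *locally approximable* if there are $S_n\in\mathcal S$ with

$$
P_0(S_n^c)+\gamma(S_n)+\inf_{g\in\mathcal G}\sup_{x\in S_n}\ell_g(x)\to0.\tag{8}
$$

No rate is required. Suppose also that $n\epsilon^2$ is bounded and $\Pi(B_n)\gtrsim n^{-d/2}$, as in regular parametric models. Then Algorithm 2 has $R\to0$ as soon as $n^{d/2}\rho_T\to0$. This follows from (6) and (7) by letting $n\to\infty$ and then $t\to\infty$. The corresponding corollary of Wang and Ročková assumes an exactly realizable posterior and prior mass $\Pi(B_n)$ bounded away from zero.

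**Example 2 (Toy Example Continued).** Here $\gamma(\mathcal X)=0$ and $\mathcal E_{1/\alpha}=0$. In case (a), Algorithm 1 has $R\le K\log(eT)/(T\alpha)$. It needs about $1/\alpha$ simulations where B-GAN needs $1/\alpha^2$. In case (b), Algorithm 2 has limiting risk at most $36\alpha^2$ if $\mathcal X\in\mathcal S$, and zero if $\{2\}\in\mathcal S$.

When the regions can follow the contours of $dP_0/dm$, the generator error can be measured under $P_0$ alone.

**Corollary 3.** *Let $P_0$ have density $r$ with respect to $m$. Suppose that for each integer $j$ there is $S_j\in\mathcal S$ with $\{r>2^j\}\subset S_j\subset\{r>2^{j-1}\}$. Then Algorithm 2 satisfies, for every $\kappa\ge1$,*

$$
R(\hat\mu)\le K\Big[\inf_{g\in\mathcal G}R(\mu_g)+\gamma(\mathcal X)^2+\mathcal E_\kappa+\kappa\rho_T\Big].
$$

*Proof.* Section A.6.

The sampler thus competes with the generator one would choose knowing $\theta_0$. In an isotropic Gaussian location model with an isotropic Gaussian prior, the sets $\{r>u\}$ are empty or are balls in the sample mean. Open balls with rational centres and radii, together with the empty set, then satisfy the hypothesis for every $\theta_0$.

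## 4. Performance Limits

In the lower bounds, a method knows the prior, the classes $\mathcal F$ and $\mathcal G$, and a finite family containing the true simulator. It sees $X_0$ and may return any distribution on $\Theta$. The classes always satisfy $\mathrm{Pdim}(\mathcal F)\vee\mathrm{Pdim}(\mathcal H)\le V$, and $P_0=P_{\theta_0}^{(n)}$.

**Theorem 4.** *Let $T\ge V\ge40$, $\kappa\ge1$ and $\tau,a\ge0$. There is a family of simulators, each with $\mathcal E_\kappa=0$, $\gamma(\mathcal X)=0$ and $\mathcal A(\mathcal X,\tau)\le a$, on which every method based on a reference table of size $T$ has maximal risk at least*

$$
K^{-1}\min\Big\{1,\ \tau^2+\kappa a+\kappa\,\frac{V\log(eT/V)}T\Big\}.
$$

*Proof.* Section B.1.

This matches Theorem 1 up to a universal constant, jointly in all five parameters.

One might hope to remove the exponential factor by simulating near the observed data, as in the two-step refinement of B-GAN. Under (1) alone this is impossible, and the limiting risk can be found exactly.

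**Theorem 5.** *Fix $C_2>0$ and $\zeta\in\mathbb R$. Suppose that $v=n\epsilon_n^2\to\infty$, $V\to\infty$, and*

$$
\log(T/V)=(1+C_2)v+(\zeta+o(1))\sqrt v.
$$

*(i) For every sequence of problems satisfying (1) and (8), Algorithm 2 has*

$$
\limsup R\le\frac1{1+\zeta_+^2}.
$$

*(ii) There are families satisfying (1) in which $\mathcal G$ contains the exact posterior and $\mathcal F$ contains all log density ratios of generators, so that $\mathcal A_1=\mathcal A_2=\gamma(\mathcal X)=0$, and on which every method making $T$ simulator calls has*

$$
\liminf\,\max R\ge\frac1{1+\zeta_+^2}.
$$

*This holds even if each simulated parameter is chosen using $X_0$ and all earlier simulations.*

*Proof.* Section B.2.

The critical budget is therefore $Ve^{(1+C_2)n\epsilon^2}$. For fixed $B$, the bound (2) is uninformative until the exponent is twice as large.

## 5. Discussion

Prior concentration sets the number of simulations that a generative sampler needs in the worst case. It does not have to set the accuracy demanded of the networks. With a suitable objective, a vanishing local error is enough.

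Our results concern the number of simulations. Like (2), they assume that the optimization problems are solved. Algorithm 2 also uses density ratios between trained generators and a number of claims exponential in $V$, so it is not a practical procedure as it stands. We do not claim that the constants 3 and 6 are optimal. Finally, the lower bounds use finite, unstructured models. They leave room for sequential methods to gain in smooth ones.

## Appendix A. Proofs from Section 3

We write $\|\cdot\|$ for the norm of $L_2(m)$.

### A.1 Empirical Process Bounds

We use three standard facts about a class of sets of VC dimension at most $V$.

- It has at most $(eT/V)^V$ distinct intersections with $T\ge V$ points (Sauer's lemma).
- For any probability $Q$ and $0<\eta\le1$, its indicators have an $L_1(Q)$ $\eta$-net of size at most $e(V+1)(2e/\eta)^V$ (Haussler, 1995).
- The empirical measure $\hat Q$ of $T$ independent draws from $Q$ satisfies $\mathbb E\sup_A|\hat Q(A)-Q(A)|^2\le KV/T$ (van der Vaart and Wellner, 1996, Theorem 2.14.1, with the preceding bound).

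These apply to the positivity sets of $\mathcal F$ and $\mathcal H$. The next lemma is the offset symmetrization argument of Liang, Rakhlin and Sridharan (2015).

**Lemma 6.** *Let $\Psi$ be a countable class of functions bounded by one in absolute value. Suppose its $L_1(Q)$ covering numbers satisfy $\log N(\eta)\le KV\log(e/\eta)$ for all $Q$ and all $\eta\in(0,1]$. If $\hat P$ is the empirical measure of $T\ge V$ independent draws $W_j$ from $P$, then*

$$
\mathbb E\sup_{\psi\in\Psi}\big[(P-\hat P)\psi-\tfrac18P\psi^2\big]\le K\rho_T.
$$

*Proof.* With $\chi=\psi-\psi^2/16$, the bracket equals $(P-\hat P)\chi-\frac1{16}(P+\hat P)\psi^2$. Replace $P$ by an independent sample using Jensen's inequality, and exchange the two samples using Rademacher signs $\varepsilon_j$. The expectation is then at most

$$
2\,\mathbb E\sup_\psi\frac{U_\psi}T,\qquad U_\psi=\sum_{j=1}^T\Big[\varepsilon_j\chi(W_j)-\frac{\psi(W_j)^2}{16}\Big].
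$$

Condition on the $W_j$. Each summand is 2-Lipschitz in $\psi(W_j)$, so passing to an $\eta$-net in $L_1(\hat P)$ changes the supremum by at most $2\eta$. Since $\chi^2\le2\psi^2$ and $\cosh y\le e^{y^2/2}$, we have $\mathbb E_\varepsilon e^{U_\psi/16}\le1$. The expected maximum of $U_\psi$ over the net is therefore at most $16\log N(\eta)$. Take $\eta=V/T$. ∎

### A.2 Analysis of Algorithm 1

**Lemma 7.** *Let $\hat g$ be the output of Algorithm 1 with region $S$, tolerance $\tau$ and $T\ge V$. For every measurable $S_1$,*

$$
\mathbb E\big\|\mathbf 1_{S\cap S_1}(\ell_{\hat g}-3\tau-\gamma_{\hat g}(S_1))_+\big\|^2\le K\{\mathcal A(S,\tau)+\rho_T\}.
$$

*Proof.* Let $P$ be the joint law of $(X,\theta)$ and $\hat P$ the empirical law of the table. Put

$$
\xi(x)=\sup_{f,g}|\hat u_{f,g}(x)-u_{f,g}(x)|,\qquad
\Delta=\sup_{g,g',f}\big[(P-\hat P)\psi_{g,g',f}-\tfrac18P\psi_{g,g',f}^2\big].
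$$

The third fact above, applied at each $x$, gives $\mathbb E\|\xi\|^2\le KV/T$.

To bound $\Delta$, condition on the noise and let $\hat\pi_Z$ be its empirical law. A net for the positivity sets of $\mathcal H$ in $L_1(\hat\pi_Z\otimes Q)$ yields a net for the functions $\hat u_{f,g}$ in $L_1(Q)$. The payoff $\psi_{g,g',f}$ is $\frac32$-Lipschitz in each of $\hat u_{f,g}$, $\hat u_{f,g'}$ and $\mathbf 1\{f>0\}$. Haussler's bound therefore verifies the hypothesis of Lemma 6, and $\mathbb E\Delta\le K\rho_T$.

Fix $g^*\in\mathcal G$ and define

$$
b=\mathbf 1_S(\ell_{g^*}+\xi-\tau)_+,\qquad
\delta_{g,f}=\hat u_{f,g^*}-\hat u_{f,g},\qquad
w_{g,f}=\mathbf 1_S(|\delta_{g,f}|-2\tau)_+.
$$

The posterior probability of $\{f(x,\cdot)>0\}$ is within $\ell_{g^*}(x)+\xi(x)$ of $\hat u_{f,g^*}(x)$. Hence

$$
P[\psi_{g,g^*,f}\mid X]\ge w_{g,f}\big(\tfrac12|\delta_{g,f}|-\ell_{g^*}-\xi\big)\ge\tfrac12w_{g,f}^2-w_{g,f}\,b.
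$$

Also $|\psi_{g,g^*,f}|\le w_{g,f}$. By the definition of $\Delta$ and the Cauchy–Schwarz inequality, for all $g$ and $f$,

$$
\hat P\psi_{g,g^*,f}\ge\tfrac38\|w_{g,f}\|^2-\|w_{g,f}\|\,\|b\|-\Delta\ge-\tfrac23\|b\|^2-\Delta.\tag{9}
$$

Since $\psi_{g^*,g,f}=-\psi_{g,g^*,f}$, this shows that $L(g^*)\le\frac23\|b\|^2+\Delta$.

Now $\hat P\psi_{\hat g,g^*,f}\le L(\hat g)\le L(g^*)+1/T$. Combine this with the first inequality in (9) and with $yy'\le y^2/8+2y'^2$. We obtain

$$
\sup_f\|w_{\hat g,f}\|^2\le11\|b\|^2+8\Delta+4/T.\tag{10}
$$

For any $\eta>0$, the definition of $\gamma_{\hat g}(S_1)$ provides a critic $f$ such that, on $S\cap S_1$,

$$
\ell_{\hat g}-\gamma_{\hat g}(S_1)-\eta\le\ell_{g^*}+|u_{f,\hat g}-u_{f,g^*}|\le3\tau+b+w_{\hat g,f}+2\xi.
$$

Apply (10) and let $\eta\to0$. The squared norm in the lemma is at most $K(\|b\|^2+\|\xi\|^2+\Delta+1/T)$. Finally, $b\le\mathbf 1_S(\ell_{g^*}-\tau)_++\xi$. Take expectations and then the infimum over $g^*$. ∎

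### A.3 Analysis of the Refinement Step

*Existence of equilibria.* The function $d_k(q)=\sum_c(\mu^\circ_k(x)_c-q_c)_+$ is finite and convex on $\mathbb R^{\mathcal C}$. It equals $d_{TV}(q,\mu_k^\circ(x))$ on the simplex. Its subgradients there are the vectors $-h_k$ with $h_k\in[0,1]^{\mathcal C}$ satisfying (4).

Let $q$ minimize $\frac12\sum_k\lambda_k\mathbf 1_{S_k}(x)(d_k(q)-t_k)_+^2$ over the simplex. By the sum and chain rules and first-order optimality, some subgradient $-\sum_k\lambda_kw_kh_k$ has nonnegative inner product with $q'-q$ for every $q'$ in the simplex. Taking $q'$ to be a point mass gives (5).

The set of equilibria is thus nonempty and compact. It has a closed graph as a function of the finite-dimensional input $(\lambda_k\mathbf 1_{S_k}(x),\mu_k^\circ(x),t_k)_k$. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection.

**Lemma 8.** *Fix $N\ge2$ claims. Let $\hat\mu$ be the sampler obtained from the refinement step on $T'$ independent pairs, and let $\hat\ell=d_{TV}(\nu,\hat\mu)$. For each $k$, with $b_k=\mathbf 1_{S_k}(d_{TV}(\nu,\mu_k)-t_k)_+$,*

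$$
\mathbb E\|\mathbf 1_{S_k}(\hat\ell-2t_k)_+\|^2\le K\Big(\|b_k\|^2+\frac{\log N}{T'}\Big).
$$

*Proof.* Fix $k$. Let $W_j(x)$ be the value of $w_k$ in the equilibrium at $(\lambda_j,x)$. Write the update as $\lambda_{j+1,k}=\lambda_{j,k}(1+r_j/2)$, so that $|r_j|\le W_j(X_j)\le1$.

By (5), the total weight never increases. Hence $\lambda_{T'+1,k}\le N$. The inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ gives

$$
\sum_{j=1}^{T'}\big[\tfrac12r_j-\tfrac14W_j(X_j)^2\big]\le\log N.
$$

Given the earlier pairs and $X_j=x$, the parameter $\theta_j$ has law $\nu(x)$. Since $h_k$ takes values in $[0,1]$, (4) shows that the conditional mean of $r_j$ is at least

$$
W_j(x)\big[d_{TV}(q(\lambda_j,x),\mu_k^\circ(x))-d_{TV}(\nu(x),\mu_k(x))\big]\ge W_j(x)^2-W_j(x)b_k(x).
$$

The dataset $X_j$ has law $m$ and is independent of $\lambda_j$. Using $W^2/4-Wb/2\ge W^2/8-b^2/2$, we conclude that

$$
\frac1{T'}\sum_{j=1}^{T'}\mathbb E\|W_j\|^2\le4\|b_k\|^2+\frac{8\log N}{T'}.\tag{11}
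$$

The simulation step turns a cell into a parameter by a Markov kernel, and so contracts total variation. Applied to $\mu_k^\circ(x)$, this kernel gives the measure whose density is the $\bar\mu(x)$-average of $p_k(x,\cdot)$ on each cell. That measure is within $1/T$ of $\mu_k(x)$, because $p_k$ varies by at most $1/T$ on a cell. By convexity and the triangle inequality,

$$
\hat\ell(x)\le\frac1{T'}\sum_jd_{TV}(q(\lambda_j,x),\mu_k^\circ(x))+\frac1T+d_{TV}(\mu_k(x),\nu(x)).
$$

Thus $\mathbf 1_{S_k}(\hat\ell-2t_k)_+\le T'^{-1}\sum_jW_j+1/T+b_k$. Jensen's inequality and (11) finish the proof. ∎

### A.4 Proof of Theorem 1

We first show that Algorithm 2 satisfies, for each $S\in\mathcal S$ and $\tau\ge0$,

$$
\mathbb E\|\mathbf 1_S(\hat\ell-6\tau-2\gamma(S))_+\|^2\le K\{\mathcal A(S,\tau)+\rho_T\}.\tag{12}
$$

This is trivial if $\tau\ge1$. It is also trivial if $T<3V$, since then $\rho_T\ge1/3$. Otherwise $T'\ge V$ and $\rho_{T'}\le5\rho_T$. Sauer's lemma gives $N\le(eT/V)^V(T+1)^2$, so $\log N/T'\le K\rho_T$.

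Let $S'\in\mathcal S'$ agree with $S$ on the first block. The class $\{S\triangle S'':S''\in\mathcal S\}$ has VC dimension at most $V$, and $S\triangle S'$ has empirical mass zero on that block. Lemma 6 gives

$$
\mathbb E\,m(S\triangle S')\le K\rho_T.\tag{13}
$$

Let $\tau'$ be the smallest point of $D$ that is at least $\tau$. Let $t$ be the smallest point of $D$ that is at least $\min\{1,3\tau'+\gamma(S)\}$. Then $t\le3\tau+\gamma(S)+4/T$.

Let $\hat g$ be the pilot generator for $(S',\tau')$, and let $k$ index the claim $(\mu_{\hat g},S',t)$. We have

$$
b_k\le\mathbf 1_{S'\cap S}(\ell_{\hat g}-3\tau'-\gamma_{\hat g}(S))_++\mathbf 1_{S'\setminus S},\qquad
\mathcal A(S',\tau')\le\mathcal A(S,\tau)+m(S'\setminus S).
$$

Lemma 7, conditionally on the first block, and (13) yield $\mathbb E\|b_k\|^2\le K\{\mathcal A(S,\tau)+\rho_T\}$. Moreover,

$$
\mathbf 1_S(\hat\ell-6\tau-2\gamma(S))_+\le\mathbf 1_{S'}(\hat\ell-2t)_++8/T+\mathbf 1_{S\setminus S'}.
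$$

Lemma 8, conditionally on the first block and the pilot runs, and (13) now give (12).

It remains to pass from $m$ to $P_0$. Integrating over level sets shows that $P_0h\le\kappa\int h\,dm+\mathcal E_\kappa$ for every measurable $h$ with values in $[0,1]$. Let $s\ge0$ depend on the training variables but not on $X_0$. Since $\hat\ell\le s+(\hat\ell-s)_+$, Minkowski's inequality gives

$$
\sqrt R\le(\mathbb Es^2)^{1/2}+\Big[P_0(S^c)+\mathcal E_\kappa+\kappa\,\mathbb E\|\mathbf 1_S(\hat\ell-s)_+\|^2\Big]^{1/2}.
$$

For Algorithm 2, take $s=6\tau+2\gamma(S)$ and use (12). For Algorithm 1, take $\hat\ell=\ell_{\hat g}$ and $s=3\tau+\gamma_{\hat g}(S)$, and use Lemma 7. ∎

### A.5 Proof of Corollary 2

The first claim is a one-sided version of Lemma 10 of Ghosal and van der Vaart (2007). Let $\Pi_B$ be the prior conditioned on $B_n$, let $v=n\epsilon^2$, and put

$$
U=\int\log(p_{\theta_0}^{(n)}/p_\theta^{(n)})\,\Pi_B(d\theta).
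$$

By Fubini's theorem and Jensen's inequality, $U$ has mean and variance at most $v$ under $P_0$. Jensen's inequality also shows that the prior predictive density is at least $\Pi(B_n)e^{-U}p_{\theta_0}^{(n)}$. For $\kappa$ as in (7), we therefore have $P_0\le\kappa m$ on $\{U\le v+t\}$. Cantelli's inequality gives

$$
\mathcal E_\kappa\le P_0(U>v+t)\le\frac v{v+t^2}.
$$

For the second claim, note that $|\log(y/y')|\le\eta$ implies $|y-y'|\le\frac\eta2(y+y')$. Integrating over $\theta$ shows that $\ell_g(x)$ is at most half the supremum norm of the log density ratio at $x$. Since $\ell_g^2\le\ell_g$, we get $\mathcal A(\mathcal X,0)\le\mathcal A_2^2/2$.

Next suppose that $\|\log(\pi/\pi_g)-f\|_\infty\le\eta$. Fix $x$ and let $F=\{\theta:f(x,\theta)>0\}$. On $F\triangle\{\pi>\pi_g\}$, the log ratio is at most $\eta$ in absolute value. Hence

$$
\ell_g(x)-[\nu(x)(F)-u_{f,g}(x)]=\int_{F\triangle\{\pi>\pi_g\}}|\pi-\pi_g|\le\eta.
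$$

For every $g'$ we have $\nu(x)(F)\le u_{f,g'}(x)+\ell_{g'}(x)$. It follows that $\gamma_g(\mathcal X)\le\min(1,\eta)$, and therefore $\mathbb E\gamma_{\hat g}(\mathcal X)^2\le\mathcal A_1$. Apply Theorem 1 and (7) with $t=Cv$. ∎

### A.6 Proof of Corollary 3

Put $\gamma=\gamma(\mathcal X)$, $h=\mathbb E(\hat\ell-2\gamma)_+^2$ and $\bar r=\sum_{j:2^j<\kappa}2^j\mathbf 1_{S_j}$. Summing geometric series gives

$$
r\wedge\kappa\le\bar r\le4r,\qquad\sum_{j:2^j<\kappa}2^j\le2\kappa.
$$

Since $\mathcal E_\kappa=\int(r-\kappa)_+\,dm$, we have $P_0h\le\mathcal E_\kappa+\int\bar rh\,dm$. Apply (12) to each $S_j$ with $\tau=0$. For any $g\in\mathcal G$,

$$
\int\bar rh\,dm\le K\sum_{j:2^j<\kappa}2^j\Big(\int_{S_j}\ell_g^2\,dm+\rho_T\Big)\le K(4P_0\ell_g^2+2\kappa\rho_T).
$$

The result follows from $R\le8\gamma^2+2P_0h$. ∎

## Appendix B. Proofs from Section 4

### B.1 Proof of Theorem 4

It suffices to prove the bound separately for each of the three terms, using families that meet all the constraints.

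In each family, the prior is uniform on $\{-1,1\}$ and $\theta_0$ is a third parameter value, of prior mass zero. The dataset contains a coordinate $y\in\{-1,1\}$, which under $m$ is uniform and independent of the rest. For a function $s$ that is odd in $y$ with $|s|\le1$, set

$$
p_\theta(x)=m(x)\{1+\theta s(x)\},\qquad\theta=\pm1.
$$

The prior predictive is then $m$, and the posterior gives $\theta$ probability $\{1+\theta s(x)\}/2$. With $Z$ uniform on $[-1,1]$, the generator $g_s(z,x)=\operatorname{sgn}(s(x)-z)$ is exact.

**The estimation term.** Let $k=\lfloor V/40\rfloor$. Let $p\ge37$ be the smallest prime with $p\log p\ge T/(2k)$. Bertrand's postulate gives $p\le K(T/k)/\log(eT/k)$, so $1/p\ge\rho_T/K$.

Let $m$ be uniform on the points $x=(i,\omega,y)$ of $\{1,\dots,k\}\times\mathbb F_p^2\times\{-1,1\}$. A simulator is indexed by nonvertical lines $L_1,\dots,L_k\subset\mathbb F_p^2$ and signs $\sigma_1,\dots,\sigma_k$, through

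$$
s(i,\omega,y)=\tfrac12\sigma_i\,y\,\mathbf 1\{\omega\in L_i\}.
$$

Let $P_0$ be uniform on those $x$ for which $\omega$ lies in $L_i+(0,j)$ for some $0\le j<\lceil p/\kappa\rceil$. Then $P_0\le\kappa m$, and

$$
P_0(\omega\in L_i)=1/\lceil p/\kappa\rceil\ge\tfrac12\min(1,\kappa/p).\tag{14}
$$

This family also satisfies (1), with $n\epsilon^2=\log(2\kappa)$ and $\Pi(B_n)=1$. Indeed, on the support of $P_0$, each log likelihood ratio is at most $\log(2\kappa)$ and lies in an interval of length $\log3$.

Let $\mathcal G$ consist of the $g_s$, and $\mathcal F$ of their pairwise log density ratios. Then $\mathcal A(\mathcal X,0)=\gamma(\mathcal X)=0$.

To bound the pseudo-dimensions, take $J$ inputs, of which $J_i$ have first data coordinate $i$. Lines have at most $1+J_i+\binom{J_i}2\le(1+J_i)^2$ distinct intersections with $J_i$ points. So $s$ has at most $2^k(1+J/k)^{2k}$ restrictions to the inputs. An element of $\mathcal F$ or $\mathcal H$ is determined there by at most three such restrictions. Shattering therefore requires $2^J\le8^k(1+J/k)^{6k}$, which forces $J\le40k\le V$.

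Now draw the lines and signs independently and uniformly. Condition on $X_0=(i,\omega,y)$, on the event $\omega\in L_i$, and on all lines and signs with other indices. Then $L_i$ is uniform among the $p$ nonvertical lines through $\omega$, and $\sigma_i$ is an independent uniform sign.

Let $Q_\pm$ be the conditional laws of the table given $\sigma_i=\pm1$. Let $Q$ be its law when $s(i,\cdot,\cdot)$ is replaced by zero. For independent copies $L,L'$ of $L_i$, the intersection has $p$ points with probability $1/p$, and one point otherwise. Thus

$$
1+\chi^2(Q_\pm\|Q)=\mathbb E\Big(1+\frac{|L\cap L'|}{4kp^2}\Big)^T
\le\frac{e^{T/(4kp)}}p+e^{T/(4kp^2)}
\le p^{-1/2}+p^{1/(2p)}\le\frac54.
$$

Hence $d_{TV}(Q_\pm,Q)\le1/4$ and $d_{TV}(Q_+,Q_-)\le1/2$.

The two possible posteriors at $X_0$ are at distance $1/2$. The squared distances from any output to them therefore sum to at least $1/8$. The conditional risk is at least $\frac1{16}\{1-d_{TV}(Q_+,Q_-)\}\ge1/32$. By (14), the maximal risk is at least $\min(1,\kappa/p)/64\ge\min(1,\kappa\rho_T)/K$.

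**The approximation terms.** Fix $\beta,\alpha\in[0,1]$. Let $x=(i,y)$, where $m$ gives $i=0$ probability $1-\alpha$ and spreads the rest uniformly over $i=1,\dots,2T$. For unknown signs $\sigma_i$, put $s(0,y)=0$ and $s(i,y)=\beta\sigma_iy$. Define $P_0$ like $m$, with $\alpha$ replaced by $\min(1,\kappa\alpha)$. Then $P_0\le\kappa m$.

Let $\mathcal G$ contain only the generator with $s=0$, and let $\mathcal F=\{0\}$. Then $\gamma(\mathcal X)=0$, and the generator has error $\frac\beta2\mathbf 1\{i\ne0\}$.

Draw the signs independently and uniformly. A given index $i\ge1$ is absent from the table with probability at least $1/2$. On that event $\sigma_i$ remains uniform, and the expected squared error at $(i,y)$ is at least $\beta^2/4$. So the maximal risk is at least $\beta^2\min(1,\kappa\alpha)/8$.

The choices $(\beta,\alpha)=(\min(1,2\tau),1)$ and $(\beta,\alpha)=(1,\min(1,4a))$ both satisfy $\mathcal A(\mathcal X,\tau)\le a$. They give the two remaining terms. ∎

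### B.2 Proof of Theorem 5

(i) There is nothing to prove for $\zeta\le0$. Otherwise fix $0<\zeta'<\zeta$ and let $\kappa=\exp\{(1+C_2)v+\zeta'\sqrt v\}$. Then $\kappa\rho_T\to0$, and (7) gives $\mathcal E_\kappa\le1/(1+\zeta'^2)$. By (8), there are $\tau_n\to0$ with $\mathcal A(S_n,\tau_n)=0$. Theorem 1 yields $\limsup R\le1/(1+\zeta'^2)$. Let $\zeta'\uparrow\zeta$.

(ii) Fix $\zeta'>\zeta_+$. For large $n$, put

$$
t=\zeta'\sqrt v,\quad\alpha=\frac v{v+t^2},\quad M=\big\lfloor\sqrt{v\wedge V}\big\rfloor,\quad
k=\Big\lfloor\frac V{3\log_2M}\Big\rfloor,\quad\eta=M^2e^{-(1+C_2)v-t}.
$$

The parameter space is $\{\theta_0,\theta_*,1,\dots,M\}$. The prior gives $\theta_*$ mass $e^{-C_2v}$ and spreads the rest uniformly over $\{1,\dots,M\}$. The sample space is $\{a_1,\dots,a_k,b,c\}$. A simulator is indexed by $J\in\{1,\dots,M\}^k$. It has the following probabilities, with all remaining mass placed on $c$.

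| Parameter | Probability of $a_i$ | Probability of $b$ |
|---|---|---|
| $\theta_0$ | $\alpha/k$ | $1-\alpha$ |
| $\theta_*$ | $e^{-v-t}\alpha/k$ | $e^{-v+v/t}(1-\alpha)$ |
| $j\in\{1,\dots,M\}$ | $\eta/k$ if $j=J_i$, and $\eta/(kM^2)$ otherwise | $0$ |

These are valid distributions once $t>1$ and $\eta<1$.

Under $P_0$, the variable $\log(p_{\theta_0}/p_{\theta_*})$ equals $v+t$ with probability $\alpha$, and $v-v/t$ otherwise. Its mean and variance are both $v$. Hence $\theta_*\in B_n$ and (1) holds.

Let $\mathcal G$ contain one exact posterior generator for each $J$. At every $x$ these posteriors have a common support. Let $\mathcal F$ consist of their pairwise log density ratios, set to zero off that support. Both $\mathcal F$ and $\mathcal H$ have at most $M^{3k}\le2^V$ elements, so their pseudo-dimensions are at most $V$.

Consider the posterior at $a_i$. Relative to the mass of $J_i$, the other integers have total mass at most $1/M$, and $\theta_*$ has mass at most $1/\{M(1-e^{-C_2v})\}$. For large $n$ it follows that

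$$
\nu(a_i)(\{J_i\})\ge1-3/M.
$$

Draw $J$ uniformly. It is independent of $X_0$. Condition on $X_0=a_i$ and on all coordinates of $J$ except $J_i$. Consider the modified simulator that replaces the output $a_i$ by $c$ whenever its input is in $\{1,\dots,M\}$. Its law does not depend on $J_i$.

Run the method against both simulators with shared randomness. However the inputs are chosen, the two runs differ with probability at most

$$
T\eta/k\le6M^2(\log_2M)\,e^{(\zeta-\zeta'+o(1))\sqrt v}\to0,
$$

where we used $M^2\le v$.

In the modified run the output is independent of $J_i$, so it gives $J_i$ expected mass at most $1/M$. In the true run, the expected total variation error is therefore at least $1-4/M-T\eta/k$. This tends to one, and by Jensen's inequality so does the expected squared error.

Since $P_0\{a_1,\dots,a_k\}=\alpha=1/(1+\zeta'^2)$, the maximal risk is at least $1/(1+\zeta'^2)-o(1)$, uniformly over methods. Letting $\zeta'$ decrease to $\zeta_+$ sufficiently slowly with $n$ completes the proof. ∎

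## Appendix C. Details for the Toy Example

In Example 1, the criterion (3) equals

$$
\sum_{x=1}^2\Big|\sum_{j:X_j=x}\{\operatorname{sgn}g(Z_j,x)-\operatorname{sgn}\theta_j\}\Big|.
$$

The observed value is $X_0=2$, and $\ell_{g_2}(2)=1/4$.

(a) Let $D_\pm=\sum_{j=1}^T(\operatorname{sgn}\theta_j\pm\operatorname{sgn}Z_j)$, and let $N_2$ count the indices with $X_j=2$. The criterion is at least $|D_-|$ at $g_1$, and at most $|D_+|+4N_2$ at $g_2$. By the central limit theorem, $(D_-,D_+)/\sqrt{2T}$ converges to a pair of independent standard normal variables. Also $\mathbb EN_2/\sqrt T=\alpha\sqrt T\to0$. So B-GAN selects $g_2$ with probability at least $1/2-o(1)$, which gives $\liminf R\ge1/32$.

(b) By the law of large numbers, the criterion divided by $T$ tends to $2\alpha(1-\alpha)$ at $g_1$ and to $\alpha/2$ at $g_2$. The second limit is smaller because $\alpha<1/2$. So B-GAN selects $g_2$ with probability tending to one, and $R\to1/16$. ∎
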